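# The price of super-efficiency: risk of automatic differentiation for non-convex minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a function defined as a minimum can be estimated by freezing an approximate minimizer (*analytic* estimator) or by differentiating the solver (*automatic* estimator). The second estimator is known to be super-efficient along convergent runs. We study instead the risk of the estimators, that is, the $p$-th moment of their error. For non-convex losses the ranking can be reversed, even when all local minima are global. The critical moment is an integer $k$, the lowest dimension in which the minimizers cannot be selected continuously. For $p>k$, every Lipschitz solver with mean optimality gap $\varepsilon$ has an automatic risk of order at least $\varepsilon^{1-p/k}$, and this order is attained. For randomly initialized gradient descent, saddle points cause a transition at $p=1$, beyond which the risk grows exponentially with the number of iterations. Finally, for the leading eigenvalue of a matrix, we compute a sharp floor for the mean error and show how to restore super-efficiency in mean square.

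## 1 Introduction

Low-rank factorization, phase retrieval and spectral regularization all lead to functions of the form
$$\ell(x)=\min_{z\in\mathcal Z}\mathcal L(z,x),$$
where $\mathcal L$ is smooth but not convex in $z$. This non-convexity is often benign: the local minimizers are symmetric copies of one global solution (Zhang et al., 2020), and gradient descent finds one of them from almost every starting point (Lee et al., 2016). The function $\ell$ is then typically smooth, and one needs its gradient $g^*\triangleq\nabla\ell$. Given the output $z_t(x)$ of a solver, with Jacobian $J_t\in\mathbb R^{n\times m}$, we consider two estimators.

The **analytic** estimator is $g^1_t\triangleq\nabla_x\mathcal L(z_t,x)$.

The **automatic** estimator is $g^2_t\triangleq\nabla_x\mathcal L(z_t,x)+J_t\nabla_z\mathcal L(z_t,x)$.

Ablin et al. (2020) showed that $g_t^2$ is *super-efficient*: when the Jacobian converges, its error is $o(|z_t-z^*|)$, against $O(|z_t-z^*|)$ for $g^1_t$. Jacobian convergence goes back to Gilbert (1992). It has been extended to nonsmooth and time-varying iterations (Bolte et al., 2022; Mehmood and Ochs, 2024), and its transient phase has been described (Scieur et al., 2022; Mehmood et al., 2026). These results rest on contraction, so for a non-convex loss they apply one run at a time, after the run has entered a well.

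In statistics, pointwise super-efficiency is known to hide a bad risk, as in Hodges' example (Le Cam, 1953). A small example suggests that the same happens here. Let $\mathcal L(z,x)=-z^\top xz$ on the unit circle, and $x_\theta=I+u_\theta u_\theta^\top$ with $u_\theta=(\cos\theta,\sin\theta)$. As $\theta$ goes from $0$ to $\pi$, the matrix returns to its initial value while $u_\theta$ changes sign. A continuous solver is therefore orthogonal to $u_\theta$ for some $\theta$. If it is accurate elsewhere, its loss has a narrow peak, and $g^2$ contains the slope of this peak.

Large variances of unrolled gradients have been attributed to chaos (Metz et al., 2021) and to stiff approximations of discontinuities (Suh et al., 2022). The latter work is the closest to ours: it bounds the variance from below when a fixed part of the mean is carried by a rare event. In our setting there is no chaos, and both $\mathcal L$ and $\ell$ are smooth. Topological obstructions to continuity are known for canonicalization (Dym et al., 2024) and for Bloch frames (Monaco et al., 2018). The skeleton arguments that we use to quantify them come from the theory of Sobolev maps between manifolds (White, 1988; Bethuel, 1991; Hang and Lin, 2003).

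**Contribution** We address the following question: *does super-efficiency survive taking expectations?* In Section 2 we attach an integer $k$ to the problem, and we prove that for $\mathcal Z=\mathbb R^m$ the best risk among solvers with mean optimality gap at most $\varepsilon$ satisfies
$$\inf\mathbb E|g^2-g^*|^p\ \begin{cases}=0&\text{if }p<k,\\ \asymp\varepsilon^{1-p/k}&\text{if }p>k\text{ or }p=k=1\end{cases}$$
(Propositions 2 and 3). When $k=1$, as in the example, the mean error of $g^2$ cannot vanish, and its mean squared error diverges as the solver improves. All moments of the error of $g^1$ tend to zero.

In Section 3 we fix $x$ and show that randomly initialized gradient descent has a transition at $p=1$ (Propositions 4–6). In Section 4 we obtain exact exponents and a sharp constant for the leading eigenvalue (Propositions 7–9). Section 5 draws practical conclusions. To our knowledge, these results on $g^2$ are new.

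**Notation** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The loss $\mathcal L$ is $C^\infty$ on $\mathbb R^m\times\mathbb R^n$, and $\mathcal Z$ is $\mathbb R^m$ or its unit sphere. The risk of an estimator is $\mathcal R_p(g)\triangleq\mathbb E|g-g^*|^p$, for $p>0$. Positive constants $c,C$ may change from line to line and never depend on $t$ or $\varepsilon$.

The main text contains sketches. Complete proofs are in the appendix.

## 2 Risk of gradient estimates for arbitrary solvers

Let $X\subset\mathbb R^n$ be a bounded open set and $U$ an open neighborhood of $\overline X$. In this section $x$ is random, with a density on $X$ bounded above and below by positive constants. Let $\mathcal M_x\triangleq\arg\min_{\mathcal Z}\mathcal L(\cdot,x)$. We assume the following.

**H1**: $\mathcal L(z,x)\to\infty$ as $|z|\to\infty$ in $\mathcal Z$, locally uniformly in $x\in U$.

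**H2**: $\mathcal M\triangleq\{(z,x):x\in U,\ z\in\mathcal M_x\}$ is a smooth submanifold, and its projection on $U$ is a submersion.

In words, the set of minimizers moves smoothly with $x$. It follows that $\ell$ is smooth and that $g^*(x)=\nabla_x\mathcal L(z,x)$ for every $z\in\mathcal M_x$.

A *solver* is a locally Lipschitz map $z:X\to\mathcal Z$, which may depend on a random seed independent of $x$. This includes unrolled smooth iterations and neural networks. Its optimality gap is $e(x)\triangleq\mathcal L(z(x),x)-\ell(x)$. Almost everywhere,
$$g^2-g^*=\nabla e.\tag{1}$$

### 2.1 Analytic estimator $g^1$

**Proposition 1** (Risk of the analytic estimator). *If solvers $z_t$ take values in a fixed compact set and $\mathbb E e_t\to0$, then $\mathcal R_p(g_t^1)\to0$ for every $p$.*

*Proof.* By compactness, for each $\eta>0$ there is $C_\eta$ such that $|g^1_t-g^*|^p\le\eta+C_\eta e_t$. ∎

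### 2.2 Automatic estimator $g^2$

Let $K$ be a finite simplicial complex and $\phi:K\to X$ a continuous map. A *selection along $\phi$* is a continuous map $\zeta:K\to\mathcal Z$ with $\zeta(s)\in\mathcal M_{\phi(s)}$ for all $s$. We define the **obstruction index**
$$k\triangleq\min\{\dim K:\text{ some }\phi:K\to X\text{ has no selection}\}\in\{1,2,\dots,\infty\}.$$
A unique minimizer gives $k=\infty$. A loop that exchanges two minimizers, as in the introduction, gives $k=1$. Section 4 shows that every value occurs.

**Proposition 2** (Lower bound for all solvers). *Let $k<\infty$, and assume $p>k$ or $p=k=1$. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every solver with $\mathbb Ee\le\varepsilon$ verifies*
$$\mathcal R_p(g^2)\ge c\,\varepsilon^{1-p/k}.$$

*Sketch of proof (A.1).* The gap reaches a fixed height on every small translate of an obstructed complex. We apply Morrey's inequality on each translate and average. ∎

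For $k=1$, the product of the mean gap and of the mean squared error of $g^2$ is thus bounded below. The next result shows that the exponent is exact.

**Proposition 3** (Tightness). *Assume that $\mathcal Z=\mathbb R^m$ and that $X$ has a smooth boundary. If $k=\infty$, some smooth solver has $e=0$. If $k<\infty$, then for each small $\varepsilon$ there is a solver with $\mathbb Ee\le\varepsilon$ and*
$$\mathcal R_p(g^2)\le C_p\,\varepsilon^{1-p/k}\quad\text{for all }p>0.$$

*Sketch of proof (A.2).* We select minimizers outside a set of codimension $k$, and cut the selection off at distance $\varepsilon^{1/k}$ from this set. ∎

For $p<k$ this bound tends to zero with $\varepsilon$, which gives the formula of the introduction. The solver of Proposition 3 is only an existence result, so we now turn to actual algorithms.

## 3 Risk of gradient descent with a random start

Let $\mathcal Z=\mathbb R^m$ and $z_{t+1}=\Phi(z_t,x)$, where $\Phi(z,x)\triangleq z-\rho\nabla_z\mathcal L(z,x)$. We replace H1 and H2 by two assumptions, which hold on a closed ball $K_z$ for all $x$ in an open set $X$.

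**H3**: $\rho\|\nabla_{zz}\mathcal L\|\le\theta<1$ on $K_z$, and $\Phi(K_z,x)\subset\operatorname{int}K_z$.

**H4**: The critical points of $\mathcal L(\cdot,x)$ in $K_z$ are non-degenerate, and the local minimizers among them are global.

Again, $\ell$ is smooth and $g^*=\nabla_x\mathcal L$ at every minimizer. The starting point $z_0$ has a continuous density $\omega$ with compact support in $\operatorname{int}K_z$, and $J_0=0$. The parameter $x$ is now *fixed*, and expectations are over $z_0$.

### 3.1 Convergent moments

**Proposition 4** (Almost sure super-efficiency). *For every $x\in X$ and $p>0$, $\mathcal R_p(g^1_t)\le C\exp(-ct)$. Almost surely, $z_t$ converges to a minimizer $z^*$ and $|g^2_t-g^*|=o(|z_t-z^*|)$.*

*Sketch of proof (B.1).* Long stays near saddles are exponentially unlikely. Near a minimizer, the analysis of Ablin et al. (2020) applies. ∎

**Proposition 5** (Moments below one). *For almost every $x\in X$, $\mathcal R_1(g^2_t)\le\exp(o(t))$, and $\mathcal R_p(g^2_t)\le C\exp(-ct)$ for each $p<1$.*

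*Sketch of proof (B.2).* Gradient descent has zero topological entropy, so $\mathbb E\|J_t\|$ grows sub-exponentially. We conclude with Hölder's inequality. ∎

### 3.2 Divergent moments

Let $s\in K_z$ be a saddle of index one. We write $-\lambda_s$ for the negative eigenvalue of its Hessian, $v_s$ for a corresponding unit eigenvector, and $\sigma_s\triangleq1+\rho\lambda_s$.

The points of $\operatorname{int}K_z$ attracted by $s$ form a hypersurface $W_s$, which moves with $x$. If $\psi(z,x)=0$ is a regular local equation of this family, its normal velocity is $V\triangleq-\nabla_x\psi/|\nabla_z\psi|$. At the saddle, $|V(s)|=|\nabla_{xz}\mathcal L(s,x)v_s|/\lambda_s$.

Let $b_s\in(0,\infty]$ be the total variation of $\mathcal L(\cdot,x)$ along the unstable curve of $s$. When both branches of this curve lead to minimizers, $b_s\ge2(\mathcal L(s,x)-\ell(x))$.

**Proposition 6** (Contribution of the saddles). *For every $x\in X$,*
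$$\liminf_{t\to\infty}\mathcal R_1(g^2_t)\ \ge\sum_{s\text{ of index one}}b_s\int_{W_s}|V|\,\omega\,d\mathcal H^{m-1},\tag{2}$$
*with the convention $\infty\cdot0=0$. If the term of $s$ is positive, then for every $p>0$,*
$$\mathcal R_p(g_t^2)\ge\sigma_s^{(p-1)t-o(t)}.$$

*Sketch of proof (B.3).* Gradient descent stretches a segment of length about $\sigma_s^{-t}$ across $W_s$ onto the unstable curve. To leading order, moving $x$ amounts to sliding this segment at speed $|V|$. ∎

A saddle of index one exists as soon as $K_z$ contains two minimizers. Its term is positive when $\omega(s)>0$ and $\nabla_{xz}\mathcal L(s,x)v_s\ne0$. For almost every such $x$, the risk $\mathcal R_p(g^2_t)$ tends to zero *if and only if* $p<1$.

For instance, let $\mathcal L=\frac14|zz^\top-x|^2$, where $x$ is symmetric with distinct eigenvalues $\lambda_1>\dots>\lambda_m>0$ and eigenvectors $u_j$. H3 and H4 hold near $x$ for a large ball and a small step. The point $s=\sqrt{\lambda_2}u_2$ has index one, with $v_s=u_1$ and $\nabla_{xz}\mathcal L\,v_s=-\frac12(u_1s^\top+su_1^\top)\neq0$. If $\omega(s)>0$, the mean squared error of $g^2_t$ is at least $(1+\rho(\lambda_1-\lambda_2))^{t-o(t)}$.

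## 4 The leading eigenvalue

Let $x$ be a symmetric $d\times d$ matrix with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $u_j$. We allow $z$ to have $r$ columns:
$$\mathcal L(z,x)=-\operatorname{tr}(z^\top xz),\qquad\mathcal Z=\{z\in\mathbb R^{d\times r}:|z|=1\}.$$
For every $r$ we have $\ell=-\lambda_1$ and $g^*=-u_1u_1^\top$. The minimizers are the matrices $u_1v^\top$ with $|v|=1$.

### 4.1 Over-parametrization raises the index

**Proposition 7** (Index of the eigenvalue problem). *Let $X$ be a non-empty bounded open set, invariant under orthogonal conjugation, whose closure consists of such matrices. Then H1 and H2 hold, and $k=r$ for $1\le r\le d-1$.*

*Sketch of proof (C.1).* The minimizers form a sphere bundle whose top Stiefel–Whitney class is non-zero. ∎

The power method is $z_t=x^tz_0/|x^tz_0|$, where $z_0$ has independent standard Gaussian entries. The columns share one normalization and are not orthogonalized.

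**Proposition 8** (Risk of the power method). *Fix $x$, and let $\kappa=\lambda_2/\lambda_1$, $r\ge1$ and $0<p\le2r$. For large $t$,*
$$c\,\kappa^{t\min(p,r)}\le\mathcal R_p(g^1_t)\le Ct\,\kappa^{t\min(p,r)},$$
$$c\,\kappa^{t\min(2p,\,r-p)}\le\mathcal R_p(g^2_t)\le Ct^{p+1}\kappa^{t\min(2p,\,r-p)}.$$
*The upper bounds are locally uniform in $x$.*

*Sketch of proof (C.2).* A typical start gives $g^2_t$ an error close to $\kappa^{2t}$. With probability about $\kappa^{rt}$, $|z_0^\top u_1|$ is of order $\kappa^t$, and the error is then of order $\kappa^{-t}$. ∎

The exponent for $g^1$ is essentially that of Del Corso (1997) for the eigenvector. For $g^2$, the power method controls every moment below the topological limit $k=r$.

### 4.2 A sharp constant

**Proposition 9** (Floor of the mean error). *Let $r=1$, $j\ge2$ and $\gamma_j\triangleq\frac{\lambda_1-\lambda_2}{\lambda_1-\lambda_j}$.*

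*(i) Let $x$ have fixed eigenvalues and a Haar-distributed eigenbasis. Every solver that is $C^1$ near this set of matrices verifies*
$$\mathbb E\,|u_1^\top(g^2-g^*)u_j|\ge\frac{\gamma_j}{\pi}\Big(1-\frac{\mathbb Ee}{\lambda_1-\lambda_2}\Big).$$

*(ii) For the power method and every fixed $x$, $\ \mathbb E\,|u_1^\top(g_t^2-g^*)u_j|\to\gamma_j/\pi$.*

*Sketch of proof (C.3).* For (i), we rotate $x$ in the plane $(u_1,u_j)$. For (ii), we integrate the explicit gradient with respect to $z_0^\top u_1$. ∎

Suppose that $\lambda_2=\dots=\lambda_d$ and $\mathbb Ee_t\to0$. Then (i) and Jensen's inequality give $\liminf\mathcal R_1(g_t^2)\ge\sqrt{2(d-1)}/\pi$. Since $|g^*|=1$, for $d\ge6$ the automatic estimator eventually has a larger mean error than the constant estimator $0$.

## 5 Consequence on optimization

An outer step $x-\eta g$ deviates from the exact gradient step by $\eta^2\mathcal R_2(g)$ in mean square. Table 1 gives this risk for the power method.

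*Table 1: Exponent $\alpha$ such that $\mathcal R_2=\kappa^{\alpha t+o(t)}$.*

| Columns $r$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $g^1_t$ | 1 | 2 | 2 | 2 | 2 | 2 |
| $g^2_t$ | −1 | 0 | 1 | 2 | 3 | 4 |

**One vector: a case for freezing the solver** With a fresh random start at each outer step, more inner iterations eventually increase the mean squared error of $g^2$. Averaging $B$ independent runs divides it by at most $B$. This error comes from starts of probability about $\kappa^t$, which a short outer run may never meet.

**Several vectors** Sharing the normalization is much more effective than averaging. Three columns make $g^2$ consistent in mean square, five give it a better exponent than $g^1$, and six restore the doubled rate.

**Warm starts** The lower bounds require a continuous solver whose seed is independent of $x$. They do not cover solvers with discontinuous branches, or starting points adapted to $x$ and excluded from differentiation. This explains why Wang et al. (2019), who start the power method at a precomputed eigenvector, obtain bounded gradients.

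## Conclusion

For non-convex losses, automatic differentiation can be super-efficient on almost every run and still have a diverging risk. The critical moment over all Lipschitz solvers is the obstruction index of the minimizers, and over-parametrization can raise it. We have not determined the best risk in the borderline case $p=k\ge2$, nor when (2) is an equality.

## A Proofs for Section 2

By H1 and H2, the projection $\mathcal M\to U$ is a proper submersion. By Ehresmann's theorem it is a locally trivial bundle. We use two consequences.

**(F1)** If two maps from a finite complex to $U$ are homotopic and one has a selection, so does the other. This is the homotopy lifting property.

**(F2)** For $x$ in a compact subset of $U$, there are $\delta,b>0$ with the following properties. When $\operatorname{dist}(z,\mathcal M_x)\le\delta$, the nearest point $\Pi(z,x)\in\mathcal M_x$ is unique and smooth in $(z,x)$. If $z\in\mathcal Z$ and $\mathcal L(z,x)-\ell(x)<b$, then $\operatorname{dist}(z,\mathcal M_x)<\delta$. The first property is the tubular neighborhood theorem with parameters. The second follows from H1 and compactness.

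### A.1 Proof of Proposition 2

Take $\phi:K\to X$ with $\dim K=k$ and no selection. After a fine subdivision, $\phi$ is homotopic in $X$ to its piecewise affine interpolant. By (F1) we may thus assume that $\phi$ is piecewise affine. For $y$ in a small ball $B$ centered at $0$, the map $\phi+y$ has values in $X$, and has no selection by (F1).

Fix the seed and let $f_y(s)=e(\phi(s)+y)$. Then $\max_Kf_y\ge b$ for every $y\in B$. Indeed, otherwise $s\mapsto\Pi(z(\phi(s)+y),\phi(s)+y)$ would be a selection.

Let the maximum be reached at $s_0$, in a simplex $\Delta$ of dimension $j\le k$. For Lipschitz $f\ge0$, Morrey's inequality gives
$$\max_\Delta f\le C\Big(\int_\Delta f+\|\nabla f\|_{L^p(\Delta)}\Big).$$
For $j=p=1$ this is the fundamental theorem of calculus, and for $j=0$ it is trivial with the counting measure. Apply it to $s\mapsto f_y(s_0+h(s-s_0))$, where $0<h\le1$. Since $j\le k$,
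$$b\le C\Big(h^{-k}\int_\Delta f_y+h^{1-k/p}\|\nabla f_y\|_{L^p(\Delta)}\Big).$$
One of the two terms in parentheses is at least $b/(2C)$. Summing over all simplices, we get
$$1\le C\sum_\Delta\Big(h^{-k}\int_\Delta f_y+h^{p-k}\int_\Delta|\nabla f_y|^p\Big).$$

By the theorems of Rademacher and Fubini, $|\nabla f_y(s)|\le C|\nabla e(\phi(s)+y)|$ for almost every $(s,y)$. Moreover, $\int_BF(\phi(s)+y)\,dy\le C\,\mathbb E_xF(x)$ for every $F\ge0$, because the density is bounded below. We integrate over $y$ and over the seed, and use (1):
$$1\le C_1\big(h^{-k}\varepsilon+h^{p-k}\mathcal R_p(g^2)\big).$$
The constant $C_1$ does not depend on the solver. For $\varepsilon\le1/(2C_1)$, the choice $h^k=2C_1\varepsilon$ gives the result. ∎

### A.2 Proof of Proposition 3

Since $\partial X$ is smooth, $\overline X$ has a neighborhood $X^+$, relatively compact in $U$, that can be deformed into $X$ along the normals. By (F1), every map from a complex of dimension less than $k$ to $X^+$ has a selection. Take $\delta$ from (F2) on $\overline{X^+}$.

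Consider a grid of closed cubes of half-side $h$, and let $Q$ be the union of those that meet $X$. We fix $h$ so small that $Q\subset X^+$ and that, within each cube, the sets $\mathcal M_x$ are at Hausdorff distance at most $\delta/2$ from one another. Let $Q'$ be the union of the faces of dimension less than $k$. There is a selection on $Q'$, and we let $\zeta$ be a polynomial map within $\delta/2$ of it.

If $k>n$, then $Q'=Q$ and $\Pi(\zeta(x),x)$ is a smooth exact solver. In particular $k=\infty$ in this case.

Now let $k\le n$. In each cube use centered coordinates $\xi\in[-1,1]^n$. Let $D(x)$ be the $k$-th smallest of the numbers $|\xi_i|$. When $D(x)>0$, let $P(x)$ be the point of the cube whose coordinates are $\xi_i/D(x)$, clipped to $[-1,1]$.

These definitions agree on common faces. At least $n-k+1$ coordinates of $P(x)$ equal $\pm1$, so $P(x)\in Q'$. A coordinate is unclipped only if $|\xi_i|\le D$, so $P$ is locally Lipschitz with Jacobian bounded by $C/D$.

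Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. For $0<\eta<1$, define
$$z(x)=\chi(D(x)/\eta)\,\Pi(\zeta(P(x)),x),$$
and $z=0$ where $D=0$. This solver is bounded independently of $\eta$, its Jacobian is bounded by $C/\eta$, and it is exact on $\{D\ge\eta\}$. The set $\{D<\eta\}$ has probability at most $C\eta^k$. Hence $\mathbb Ee\le C\eta^k$ and $\mathbb E|\nabla e|^p\le C_p\eta^{k-p}$. We take $\eta^k=\varepsilon/C$. ∎

## B Proofs for Section 3

By H3, $\Phi(\cdot,x)$ is injective on $K_z$, its Jacobian is symmetric with eigenvalues at least $1-\theta$, and each step decreases $\mathcal L$ by at least $\frac\rho2|\nabla_z\mathcal L|^2$.

### B.1 Proof of Proposition 4

Let $d_t$ be the distance from $z_t$ to the minimizers in $K_z$. We first prove
$$\mathbb P\big(d_t>C\exp(-ct)\big)\le C\exp(-ct).\tag{3}$$

There are finitely many critical points. Surround them by disjoint balls, so small that no step goes from one ball to another and that $\Phi$ contracts the balls around minimizers. Outside the balls, each step decreases $\mathcal L$ by a fixed amount. So there is an integer $N$ such that every orbit has fewer than $N$ iterates outside the balls.

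Consider a critical point that is not a minimizer, and let $P$ be the orthogonal projection on its unstable space. If its ball is small, there is $\mu>1$ with the following property. Whenever the difference $u$ of two points of the ball satisfies $|Pu|\ge|u-Pu|$, so does the difference of their images, and $|Pu|$ is multiplied by at least $\mu$. The points that stay in the ball for $\tau$ steps therefore meet each line parallel to an unstable vector in a set of diameter at most $C\mu^{-\tau}$. By Fubini's theorem, their volume is at most $C\mu^{-\tau}$.

The density of $z_j$ is at most $C\beta^j$, with $\beta=(1-\theta)^{-m}$. Choose an integer $M$ with $\beta\mu^{1-M}\le\frac12$, and let $\tau=\lfloor t/(2M^N)\rfloor$. Among the $N$ time windows $[M^i\tau,M^{i+1}\tau)$, $0\le i<N$, at least one is spent in a single ball. For a given window, the probability that this is not the ball of a minimizer is at most
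$$C\beta^{M^i\tau}\mu^{-(M-1)M^i\tau}\le C2^{-\tau}.$$
Outside these events, the orbit enters the ball of a minimizer before time $t/2$. This proves (3).

Both $|g^1_t-g^*|$ and $|\nabla_z\mathcal L(z_t,x)|$ are at most $Cd_t$, and $d_t$ is bounded. So all their moments decay exponentially. By (3) and the Borel–Cantelli lemma, almost every orbit converges to a minimizer $z^*$. The recursion
$$J_{t+1}=J_t(I-\rho\nabla_{zz}\mathcal L(z_t,x))-\rho\nabla_{xz}\mathcal L(z_t,x)$$
is then eventually contractive, with convergent coefficients. Hence $J_t$ converges to the Jacobian of $z^*$, and Proposition 2 of Ablin et al. (2020) gives $|g^2_t-g^*|=o(|z_t-z^*|)$. ∎

### B.2 Proof of Proposition 5

We use the formula of Kozlovski (1998), which rests on Yomdin (1987). For a $C^\infty$ self-map $F$ of a compact manifold, the topological entropy equals $\lim\frac1t\log\int\|(DF^t)^\wedge\|$, where $\wedge$ denotes the action on the full exterior algebra. In particular, zero entropy implies $\int\|DF^t\|\le\exp(o(t))$.

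Let $X'\subset X$ be a closed ball. Let $K'\subset\operatorname{int}K_z$ be a closed ball containing the support of $\omega$ and $\Phi(K_z\times X')$. Take a smooth $\chi$ with values in $[0,1]$, compactly supported in $\operatorname{int}K_z\times X$, and equal to $1$ near $K'\times X'$. The map
$$F(z,x)=\big(z-\rho\chi(z,x)\nabla_z\mathcal L(z,x),\ x\big)$$
is the identity outside a compact set, so it defines a smooth self-map of a large flat torus.

The map $F$ strictly decreases $\mathcal L$ at every point that it moves. Thus all recurrent points are fixed. By Poincaré recurrence, every invariant probability measure is carried by the fixed points and has zero entropy. By the variational principle, $F$ has zero topological entropy.

On $K'\times X'$ we have $\|J_t\|\le\|DF^t\|$. Therefore, for every rational $\eta>0$,
$$\int_{X'}\sum_t\exp(-\eta t)\,\mathbb E\|J_t\|\,dx<\infty.$$
So $\mathbb E\|J_t\|\le\exp(o(t))$ for almost every $x$, which gives the bound on $\mathcal R_1$. For $p<1$, Hölder's inequality gives
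$$\mathbb E|g^2_t-g^1_t|^p\le(\mathbb E\|J_t\|)^p\big(\mathbb E|\nabla_z\mathcal L(z_t,x)|^{p/(1-p)}\big)^{1-p}.$$
The last factor and $\mathcal R_p(g^1_t)$ decay exponentially by B.1. ∎

### B.3 Proof of Proposition 6

Fix $s$ and write $v,\sigma$ for $v_s,\sigma_s$. The matrix $A=I-\rho\nabla_{zz}\mathcal L(s,x)$ satisfies $Av=\sigma v$ and contracts $v^\perp$.

By the stable manifold theorem with parameters, the local stable manifolds have a smooth equation $\psi_0(z,x')=0$ for $x'$ near $x$, with $\nabla_z\psi_0(s,x)=v$. Composing $\psi_0$ with an iterate of $\Phi$ gives an equation $\psi$ near any $w\in W_s$. Differentiating $\psi_0(s(x'),x')=0$ gives the formula for $|V(s)|$.

Fix $w\in W_s$ with $V=V(w)\ne0$. Let $\nu=\nabla_z\psi/|\nabla_z\psi|$ and $\xi=V/|V|$. For the orbit started at $z_0=w+y\nu$, define
$$a_j(y)=\partial_yz_j,\qquad q_j(y)=J_j^\top\xi+|V|a_j,\qquad A_j=I-\rho\nabla_{zz}\mathcal L(z_j,x).$$
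Then $a_{j+1}=A_ja_j$ and $q_{j+1}=A_jq_j+f_j$, with $|f_j|\le C$. By the definition of $g^2_t$,
$$\langle g^2_t-g^*,\xi\rangle=\langle g^1_t-g^*,\xi\rangle+\langle\nabla_z\mathcal L(z_t,x),q_t\rangle-|V|\,\partial_y[\mathcal L(z_t,x)].\tag{4}$$

**Step 1: $q_j(0)$ is bounded.** The vector $(q_0,\xi)$ is tangent to $\{\psi=0\}$. So $(q_j(0),\xi)$ is tangent to $\{\psi_0=0\}$ for large $j$, which gives $|\langle q_j(0),v\rangle|\le C+o(1)|q_j(0)|$. Since $A_j\to A$, the component $q_j^\perp$ on $v^\perp$ then satisfies $|q^\perp_{j+1}|\le\theta'|q_j^\perp|+C$ for some $\theta'<1$ and all large $j$. Both components are therefore bounded.

**Step 2: stretching.** Let $\Gamma$ be a small arc of the unstable curve, which is a graph over a segment of $s+\mathbb Rv$ centered at $s$. We use the inclination lemma (Palis and de Melo, 1982, Chapter 2). As the line $w+\mathbb R\nu$ is transverse to $W_s$, there are nested intervals $I_j\ni0$, $j\ge j_0$, such that the curves $z_j(I_j)$ are graphs over the same segment and converge to $\Gamma$ in $C^1$.

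Fix $1<\sigma_-<\sigma<\sigma_+$. If $\Gamma$ is small and $j_0$ is large, the following hold on $I_j$ for $j_0\le i\le j$:

- $\sigma_-\le|a_{i+1}|/|a_i|\le\|A_i\|\le\sigma_+$;
- $A_i$ preserves the cone $\mathcal C=\{u:|u^\perp|\le\langle u,v\rangle\}$;
- for a suitable sign, the ball of radius $\frac12$ around $\hat a=\pm a_i/|a_i|$ lies in $\mathcal C$.

Since $\int_{I_j}|a_j|$ tends to the length of $\Gamma$, we get $|I_j|\le C\sigma_-^{-j}$.

**Step 3: $q_j$ is negligible.** Let $B=A_{j-1}\cdots A_i$ and $|u|=1$. The vectors $B(\hat a\pm u/2)$ lie in $\mathcal C$, where the norm is at most $\sqrt2$ times the component on $v$. Hence $|Bu|\le2\sqrt2\langle B\hat a,v\rangle$, and $\|B\|\le3|a_j|/|a_i|$. Unrolling the recursion for $q$ gives, on $I_j$,
$$\frac{|q_j|}{|a_j|}\le3\frac{|q_i|}{|a_i|}+\sum_{l=i+1}^j\frac C{|a_l|}\le C\,\frac{1+|q_i|}{|a_i|}.$$
Let $j\to\infty$, so that $I_j$ shrinks to $\{0\}$, and then let $i\to\infty$. By Step 1, $\sup_{I_j}|q_j|/|a_j|\to0$. Therefore $\int_{I_j}|q_j|\to0$, and also $\int_{I_j}|q_{j+T}|\to0$ for each fixed $T$.

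We now integrate the absolute value of (4) over $I_{t-T}$. The first two terms on the right vanish in the limit, so
$$\liminf_t\int_{I_{t-T}}|g^2_t-g^*|\,dy\ \ge\ |V|\operatorname{Var}_{\Phi^T(\Gamma)}\mathcal L.\tag{5}$$
The variation is positive for $T=0$ and increases to $b_s$ as $T\to\infty$.

**Step 4: integration over $W_s$.** The set $W_s$ is an increasing union of compact pieces of embedded hypersurfaces. Near such a piece, $(w,y)\mapsto w+y\nu$ defines tubular coordinates. In these coordinates the density of $z_0$ is continuous and equals $\omega(w)$ at $y=0$. The tubes of different saddles can be chosen disjoint. We apply Fatou's lemma in $w$ to the integrals over the normal segments, use (5), and exhaust each $W_s$. This gives (2).

For the last claim, take $T=0$ and write $E=|g^2_t-g^*|$. If $p\ge1$, Hölder's inequality gives, for large $t$,
$$\int_{I_t}E^p\ge|I_t|^{1-p}\Big(\int_{I_t}E\Big)^p\ge c(w)\,\sigma_-^{(p-1)t}.$$
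If $p<1$, the bound $\|A_i\|\le\sigma_+$ gives $E\le C(w)\sigma_+^t$ on $I_t$, so $\int_{I_t}E^p\ge c(w)\sigma_+^{(p-1)t}$. In both cases we divide by the exponential factor and apply Fatou's lemma as above. The result follows because $\sigma_\pm$ can be arbitrarily close to $\sigma$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 7

The line $\mathbb Ru_1$ depends smoothly on $x$ and defines a line bundle $E$. The set $\mathcal M$ is the unit sphere bundle of $E^{\oplus r}$, so H2 holds. H1 is void on a sphere. Every map $S^{j-1}\to S^{r-1}$ with $j<r$ extends to the ball. Selections over complexes of dimension less than $r$ can thus be built simplex by simplex, and $k\ge r$.

Let $\mathcal F$ be the manifold of ordered orthogonal decompositions of $\mathbb R^d$ into lines. Assigning to these lines the eigenvalues of a fixed element of $X$ gives a map $\mathcal F\to X$. The pullback of $E$ is also the pullback of the tautological bundle by the first-line map $\mathcal F\to\mathbb{RP}^{d-1}$.

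This last map is an iterated projective bundle, so it is injective on cohomology mod 2 by the Leray–Hirsch theorem. For $r\le d-1$, we get $w_r(E^{\oplus r})=w_1(E)^r\ne0$ on $\mathcal F$. Restriction to the $r$-skeleton of a triangulation is injective on $H^r$, so this class is non-zero on the skeleton too. A bundle with non-zero top Stiefel–Whitney class has no nowhere-vanishing section. Hence $k\le r$. ∎

### C.2 Proof of Proposition 8

The estimators are invariant under scaling of $x$, so we take $\lambda_1=1$. The vectors $c_j=z_0^\top u_j\in\mathbb R^r$ are independent standard Gaussians. Define
$$a=|c_1|,\quad q^2=\sum_{j\ge2}\lambda_j^{2t}|c_j|^2,\quad S=a^2+q^2,\quad N=|z_0|,\quad Y=\sqrt S/N.$$
Then $q\le N\kappa^t$ and $\lambda_d^t\le Y\le1$. The gap is
$$e=\frac QS,\qquad Q=\sum_{j\ge2}(1-\lambda_j)\lambda_j^{2t}|c_j|^2\in[(1-\kappa)q^2,\ q^2].$$

**The gradient.** We have $-\mathcal L(z_t,x)=\operatorname{tr}(z_0^\top x^{2t+1}z_0)/\operatorname{tr}(z_0^\top x^{2t}z_0)$. Differentiating the matrix powers shows that $G=-g^2_t$ has entries
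$$G_{ij}=\langle c_i,c_j\rangle\,\varphi[\lambda_i,\lambda_j]/S,\qquad\varphi(\lambda)=\lambda^{2t}(\lambda-1+e),$$
in the eigenbasis. Here $\varphi[\cdot,\cdot]$ is the divided difference, equal to $\varphi'$ when its arguments coincide. In particular, for $j\ge2$,
$$G_{11}-1=\frac{2ta^2e-q^2}S,\qquad G_{1j}=\frac{\langle c_1,c_j\rangle(e-\varphi(\lambda_j))}{(1-\lambda_j)S}.$$
We have $|\varphi(\lambda_j)|\le\lambda_j^{2t}$, and $|\varphi[\lambda_i,\lambda_j]|\le Ct\lambda_i^{2t}$ for $2\le i\le j$. Using $\lambda_i^t|c_i|\le q$ for $i\ge2$ and $a^2e\le q^2$, we obtain
$$g^*-g^2_t=G^0+O\Big(\frac{tN\kappa^tq}S\Big),\qquad G^0_{1j}=G^0_{j1}=\frac{Q\langle c_1,c_j\rangle}{(1-\lambda_j)S^2}\quad(j\ge2),\tag{6}$$
where the other entries of $G^0$ are zero. Note that $|G^0|\le CNaq^2/S^2$. The entries of $-g^1_t$ are $\lambda_i^t\lambda_j^t\langle c_i,c_j\rangle/S$, so $|g^1_t-g^*|\le Cq/\sqrt S$. Consequently,
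$$|g^1_t-g^*|\le C\min\Big(1,\frac{\kappa^t}Y\Big),\qquad|g^2_t-g^*|\le\frac{Ct}Y\min\Big(1,\frac{\kappa^t}Y\Big)^2.\tag{7}$$

**Upper bounds.** The variable $Y$ depends only on the direction of $z_0$, so it is independent of $N$. Hence
$$\mathbb P(Y\le y)\le\frac{\mathbb P(a\le y)\,\mathbb P(\kappa^t|c_2|\le y)}{\mathbb P(N\le1)}\le Cy^r\min(1,y\kappa^{-t})^r.\tag{8}$$
Cover the range of $Y$ by $O(t)$ dyadic intervals $[y/2,y]$ with $y\le1$. By (7) and (8), each contributes to $\mathcal R_p(g^2_t)$ at most $Ct^p$ times
$$\kappa^{2tp}y^{r-3p}\ \text{ if }y\ge\kappa^t,\qquad\kappa^{-tr}y^{2r-p}\ \text{ if }y\le\kappa^t.$$
Since $p\le2r$, the maximum is reached at $y=1$ or $y=\kappa^t$, and equals $\kappa^{t\min(2p,r-p)}$. Likewise, each interval contributes at most $C\kappa^{t\min(p,r)}$ to $\mathcal R_p(g^1_t)$. The constants depend only on $p,r,d$ and on lower bounds for $\lambda_d$ and $1-\kappa$.

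**Lower bounds.** For $y\in\{1,\kappa^t\}$, consider the event
$$y\le a\le2y,\qquad1\le|c_j|\le2\ \ (j\ge2),\qquad|\langle c_1,c_2\rangle|\ge a|c_2|/2.$$
It has probability at least $cy^r$. On this event, $q\asymp\kappa^t$ and $S\asymp y^2$. The $(1,2)$ entry of $g^1_t$ is then of order $\kappa^t/y$, which gives the bound for $g^1_t$. For $y=1$ and large $t$, $G_{11}-1\ge ct\kappa^{2t}$. For $y=\kappa^t$, (6) gives $|G_{12}|\ge c\kappa^{-t}-Ct$. These two cases give the bound for $g^2_t$. ∎

### C.3 Proof of Proposition 9

(i) Fix the seed and the eigenbasis. Replace $u_1,u_j$ by
$$u_1(\theta)=\cos\theta\,u_1+\sin\theta\,u_j,\qquad u_j(\theta)=-\sin\theta\,u_1+\cos\theta\,u_j,$$
and call $x_\theta$ the resulting matrix. It is $\pi$-periodic in $\theta$, and by (1),
$$\frac d{d\theta}e(x_\theta)=2(\lambda_1-\lambda_j)\,u_1(\theta)^\top(g^2-g^*)(x_\theta)\,u_j(\theta).$$
The continuous function $\langle z(x_\theta),u_1(\theta)\rangle$ takes opposite values at $0$ and $\pi$. At one of its zeros, $e\ge\lambda_1-\lambda_2$. By periodicity,
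$$\int_0^\pi\Big|\frac d{d\theta}e(x_\theta)\Big|d\theta\ge2\big(\max_\theta e-\min_\theta e\big)\ge2\Big(\lambda_1-\lambda_2-\frac1\pi\int_0^\pi e(x_\theta)\,d\theta\Big).$$
For each $\theta$, the rotated basis is Haar-distributed. Taking expectations gives
$$2\pi(\lambda_1-\lambda_j)\,\mathbb E|u_1^\top(g^2-g^*)u_j|\ge2(\lambda_1-\lambda_2-\mathbb Ee).$$

(ii) We keep the notation of C.2. The remainder in (6) is at most $Ct\kappa^t/Y$. By (8), its expectation is $O(t^2\kappa^t)$.

For the main term, we condition on $c_2,\dots,c_d$ and substitute $c_1=qu$:
$$\mathbb E\big[|G^0_{1j}|\ \big|\ c_2,\dots,c_d\big]=\frac{|c_j|}{1-\lambda_j}\,\frac Q{q^2}\int_{\mathbb R}\frac{|u|}{(1+u^2)^2}\,\frac{\exp(-q^2u^2/2)}{\sqrt{2\pi}}\,du.$$
Almost surely, $q\to0$ and $Q/q^2\to1-\kappa$, and we always have $Q/q^2\le1$. Moreover, $\int_{\mathbb R}|u|(1+u^2)^{-2}du=1$ and $\mathbb E|c_j|=\sqrt{2/\pi}$. By dominated convergence,
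$$\mathbb E|G^0_{1j}|\to\frac{1-\kappa}{1-\lambda_j}\cdot\sqrt{\frac2\pi}\cdot\frac1{\sqrt{2\pi}}=\frac{\gamma_j}\pi.\qquad∎$$
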